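# Risk Aversion and the Approximability of Stackelberg Security Games with Many Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract** A defender patrols $n$ targets, faces one of $p$ quantal response attackers, and minimizes an entropic risk measure of parameter $\alpha$. We ask whether risk aversion makes this nonconvex problem easier. Our algorithms assume that each linear constraint on the patrol frequencies has at most one negative coefficient. "Polynomial" allows polynomial dependence on the attackers' rationality times their payoffs, on the defender's payoffs divided by $\alpha$, and on $\alpha/\varepsilon$.

Our results are the following: 1) Repeatedly adding coverage to the target that contributes the most risk is a polynomial algorithm with additive error $\alpha\ln n+\varepsilon$, for any number of attackers. 2) With random weights on the targets, $O\big((1-e^{-\varepsilon/\alpha})^{-(n-1)}\big)$ runs reach error $\varepsilon$ with constant probability. 3) When the constraints are given by an oracle and payoffs may be large relative to $\alpha$, the base of this exponential is optimal, and the best error of a polynomial randomized algorithm is $\alpha(\ln n-\ln\ln n-O(1))$. 4) With only a resource constraint, error $\alpha(\ln n)^{1-\delta}$ is NP-hard for every $\delta>0$, and error $1/40$ is NP-hard for a risk neutral defender with payoffs in $[-1,1]$. 5) If constraints may have two negative coefficients, error $\alpha n^k$ is NP-hard for every $k$.

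**Keywords** Stackelberg Security Games, Entropic Risk Measure, Quantal Response, Approximation Algorithms, Oracle Complexity

## 1 Introduction

This paper studies how the risk attitude of a defender affects the difficulty of computing a good patrol. In a Stackelberg security game the defender commits to a random patrol of $n$ targets, and an attacker who knows the patrol frequencies then chooses a target [10]. We work in the model of Chicoisne and Ordóñez [5]. The attacker is one of $p$ possible followers, each of whom chooses by a logit quantal response (QR) [12]. The defender evaluates a random loss $Y$ by its entropic risk $\alpha\ln\mathbb E[e^{Y/\alpha}]$, so a smaller $\alpha$ means more risk aversion.

In [5] the risk averse and risk neutral problems have the same algebraic form and are solved by the same mixed integer programs. Yet in Table 3 of that paper, the running time of the better method with smart grids falls from 9496 to 2022 seconds as $\alpha$ goes from $0.9$ to $0.1$. This suggests a question: *does risk aversion make the game easier to solve, and by how much?*

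We show that it does, in the worst case and for additive error. For payoffs in $[-1,1]$, it is NP-hard to minimize the expected loss within $1/40$. In contrast, a greedy procedure, which we call a *sweep*, minimizes the entropic risk within essentially $\alpha\ln n$. Any smaller error $\varepsilon$ is reached by a number of randomized sweeps of order

$$\left(1-e^{-\varepsilon/\alpha}\right)^{-(n-1)}. \tag{1}$$

Neither quantity involves the number of followers or their rationality. These affect only the cost of a sweep, which is polynomial in both. Table 1 evaluates the two bounds on a small example. They are informative when $\alpha$ is small compared with the range of the payoffs.

| $\alpha$ | 0.5 | 0.3 | 0.1 | 0.05 | 0.03 |
|---|---|---|---|---|---|
| $\alpha\ln n$ | 1.50 | 0.90 | 0.30 | 0.15 | 0.09 |
| value of (1) | $1.2\cdot10^{14}$ | $2.5\cdot10^{10}$ | $6.1\cdot10^{3}$ | 16 | 2 |

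Table 1: The bounds for $n=20$ targets and $\varepsilon=0.1$

The algorithms need each constraint to have at most one negative coefficient, and we show that two are too many. When constraints are generated by an oracle, we prove matching lower bounds: both the term $\alpha\ln n$ and the base of (1) are optimal among bounds that depend only on $n$, $\alpha$ and $\varepsilon$. For an explicit resource constraint our lower bound is $\alpha(\ln n)^{1-\delta}$, which leaves a gap.

For one QR follower the problem reduces to convex programs under a resource constraint [17], and also with entropic risk and nonnegative constraint matrices [4]. For several followers, the methods with global guarantees [5,2,13] discretize the frequencies and solve mixed integer programs. The formulations of [5] use $(n+p)\log_2K$ binary variables for an error of $O(1/K)$. Approximation schemes for the related problem of pricing under logit mixtures assume few segments and common price sensitivities [14]. With perfectly rational followers the Bayesian game is NP-hard [11]. Games in which both players use convex risk measures are studied in [15]. We know of no earlier polynomial algorithm for unrestricted $p$ whose error is bounded independently of the payoffs and of the followers' rationality.

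Several of our tools have precedents. Raising coverage monotonically is the idea behind ORIGAMI [10] and ORIGAMI-M [3] for rational attackers, and similar iterations are used in power control [18]. Random weighted maxima are a known device in multiobjective optimization [19]. The closest analogue of (1) is due to Esmer et al. [8]. They show that approximating a smallest member of a monotone set family within a factor $r$ takes, up to polynomial factors, $(1+(r-1)^{r-1}/r^r)^n$ membership queries. Our problem is continuous, has a polyhedral feasible set, and has the different base $r/(r-1)$, where $r=e^{\varepsilon/\alpha}$.

Section 2 states the problem. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 concludes.

## 2 Notation and problem formulation

Let $[n]=\{1,\dots,n\}$ with $n\ge2$. Target $i$ is patrolled with frequency $x_i$. Follower $l\in[p]$ appears with probability $\pi^l>0$. An attack on target $i$ gives him $R_i^l>0$ if the target is unpatrolled and $P_i^l<0$ otherwise. The defender receives $\bar P_i^l<0$ and $\bar R_i^l>0$, respectively. With $U_i^l(x_i)=x_iP_i^l+(1-x_i)R_i^l$ and rationality $\lambda^l>0$, the follower attacks $i$ with probability

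$$y_i^l(x)=\frac{e^{\lambda^lU_i^l(x_i)}}{\sum_{j=1}^n e^{\lambda^lU_j^l(x_j)}}.$$

### 2.1 Risk contributions

Define

$$G_j^l(t)=t\,e^{-\bar R_j^l/\alpha}+(1-t)\,e^{-\bar P_j^l/\alpha},\qquad F_j(x)=\sum_{l=1}^p\pi^l y_j^l(x)\,G_j^l(x_j).$$

We call $F_j$ the *risk contribution* of target $j$ and write $F=\sum_jF_j$. The defender solves

$$\min_{x\in\mathcal X}\ \mathrm E_\alpha(x)=\alpha\ln F(x),\qquad \mathcal X=\{x\in[0,1]^n: Hx\le h\}\neq\emptyset. \tag{2}$$

The rows of $H$ include the resource constraint $\sum_ix_i\le m$. The *error* of $x\in\mathcal X$ is $\mathrm E_\alpha(x)-\min_{\mathcal X}\mathrm E_\alpha$. Thus error $\alpha\ln r$ means that $F(x)$ is within a factor $r$ of its minimum.

Let

$$\gamma=\max_{i,l}\lambda^l(R_i^l-P_i^l),\qquad \Delta=\max_{i,l}(\bar R_i^l-\bar P_i^l),\qquad \Gamma=1+\gamma+\Delta/\alpha.$$

An algorithm is *polynomial* if its running time is polynomial in the input size and in $\Gamma$, and also in $\alpha/\varepsilon$ when a tolerance $\varepsilon$ is given. In all our lower bounds $\Gamma$ is polynomial in $n$.

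### 2.2 Feasible sets with least elements

Our algorithms use the following assumption.

**(A)** Every row of $H$ has at most one negative entry.

It holds whenever $H\ge0$. It also allows $x_i\le x_j$ and $x_i=x_j$, and so covers targets that must be patrolled together.

Under (A), the set $\mathcal X$ is closed under coordinatewise minima [6]. Indeed, let $x,x'\in\mathcal X$ and fix a row. If it has a negative entry in column $k$, assume without loss of generality that $x_k\le x'_k$. The value of the row at $\min(x,x')$ is then at most its value at $x$.

Consequently, if $\{x\in\mathcal X:x\ge u\}$ is nonempty, it has a least element $\operatorname{cl}(u)$. This element is found by minimizing $\sum_ix_i$, which is a linear program. If $H\ge0$ and $u\ge 0$, then $\operatorname{cl}(u)$ equals $u$ when $u\in\mathcal X$ and is undefined otherwise.

### 2.3 Discretization

Fix $\eta\in(0,1]$. The *grid* consists of

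- the points $k/K_1$ for $0\le k\le K_1=\lceil2\gamma/\eta\rceil$, and
- the points $1-(1+\eta/2)^{-k}$ for $0\le k\le K_2$, where $K_2$ is the least integer with $(1+\eta/2)^{-K_2}\le(\eta/2)e^{-\Delta/\alpha}$.

It has $K=O((\Gamma+\ln(1/\eta))/\eta)$ points. A *cell* is a closed interval between consecutive grid points.

**Proposition 1** *Let $x\le x'$ be points of $[0,1]^n$. If $x_j$ and $x'_j$ lie in a common cell, then $F_j(x)\le e^\eta F_j(x')$.*

*Proof* Fix $l$ and put $s=x_j$, $t=x'_j$. In passing from $x$ to $x'$, the denominator of $y_j^l$ does not increase, and the numerator decreases by a factor of at most $e^{\gamma(t-s)}\le e^{\eta/2}$. Hence $y_j^l(x)\le e^{\eta/2}y_j^l(x')$.

It remains to show that $G_j^l(s)\le(1+\eta/2)G_j^l(t)$. By the choice of the second family of grid points, either $1-s\le(1+\eta/2)(1-t)$ or $1-s\le(\eta/2)e^{-\Delta/\alpha}$. In the first case the inequality holds term by term, since $s\le t$. In the second case

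$$G_j^l(s)\le(1+\eta/2)e^{-\bar R_j^l/\alpha}\le(1+\eta/2)G_j^l(t).$$

Multiplying the two bounds and summing over $l$ gives the result. □

## 3 Solution methods

Covering a target lowers its own risk contribution and raises all the others. This makes the sum of the contributions hard to minimize. We show that it leaves any weighted maximum of them easy to minimize, and then we choose the weights.

### 3.1 The sweep

Let $w$ be a vector of positive weights with $\sum_jw_j=1$. The procedure SWEEP$(w)$ starts from $u=0$ and repeats the following steps.

1. Set $x=\operatorname{cl}(u)$ and record $x$.
2. Choose a target $j$ that maximizes $F_j(x)/w_j$. If $x_j=1$, stop.
3. Set $u_j$ to the smallest grid point strictly above $x_j$. If $\operatorname{cl}(u)$ is undefined, stop.

It returns the recorded point $\hat x$ with the least value of $F$.

**Proposition 2** *Under (A), SWEEP$(w)$ stops after at most $nK$ iterations, and every $x^*\in\mathcal X$ satisfies*

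$$F(\hat x)\le e^\eta\max_{j\in[n]}\frac{F_j(x^*)}{w_j}. \tag{3}$$

*Proof* Step 3 strictly increases one coordinate of $u$ along the grid, which bounds the number of iterations.

The first iteration starts with $u\le x^*$. Consider the last iteration that does so, and let $x$ and $j$ be its point and its target. Since $x$ is the least feasible point above $u$, we have $x\le x^*$.

We claim that $x_j$ and $x_j^*$ lie in a common cell. This is clear if $x_j=1$. Otherwise let $t$ be the smallest grid point strictly above $x_j$. If $t\le x_j^*$, the updated vector still satisfies $u\le x^*$. Then $\operatorname{cl}(u)$ is defined and another iteration starts with $u\le x^*$, a contradiction. Hence $x_j\le x_j^*<t$, which proves the claim.

By the choice of $j$ and Proposition 1,

$$F(\hat x)\le F(x)=\sum_{i=1}^n w_i\frac{F_i(x)}{w_i}\le\frac{F_j(x)}{w_j}\le e^\eta\frac{F_j(x^*)}{w_j}.\qquad\square$$

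### 3.2 Choosing the weights

Let $x^*$ be optimal for (2), and let $\sigma_j=F_j(x^*)/F(x^*)$ be the share of the optimal risk carried by target $j$. By (3), the error of a sweep is at most

$$\alpha\eta+\alpha\ln\max_j\frac{\sigma_j}{w_j}. \tag{4}$$

A sweep with $w=\sigma$ would therefore be nearly optimal, and it is enough to guess $\sigma$ approximately.

**Proposition 3** *Assume (A), let $\varepsilon>0$ and set $\eta=1/\lceil4n\alpha/\varepsilon\rceil$. Each sweep then takes polynomial time, and the following hold.*

1. *The sweep with equal weights has error at most $\alpha\ln n+\varepsilon$.*
2. *Run $\lceil4(1-e^{-\varepsilon/\alpha})^{-(n-1)}\rceil$ sweeps with independent weights drawn uniformly from the simplex. The best result has error at most $\varepsilon$ with probability at least $1-e^{-2}$.*

*Proof* The running time follows from Proposition 2. Part 1 follows from (4), because $\sigma_j\le1$.

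For part 2 let $r=e^{\varepsilon/\alpha}$. By (4), a sweep succeeds whenever $w\ge(e^\eta/r)\sigma$. The weights with this property form a homothetic copy of the simplex with ratio $1-e^\eta/r$. They therefore have probability

$$\left(1-\frac{e^\eta}{r}\right)^{n-1}=\left(1-\frac1r\right)^{n-1}\left(1-\frac{e^\eta-1}{r-1}\right)^{n-1}.$$

Since $e^\eta-1\le2\eta\le\varepsilon/(2n\alpha)\le(r-1)/(2n)$, the last factor is at least $1/2$. The probability that all sweeps fail is thus at most $e^{-2}$. □

Taking $\varepsilon=\alpha\ln(n/k)$ with $0<k\le n/2$, and using $(1-k/n)^{-n}\le4^k$, we obtain

$$\text{error }\alpha\ln(n/k)\text{ with }O(4^k)\text{ sweeps}. \tag{5}$$

In particular, $k=\ln n$ gives a polynomial randomized algorithm with error $\alpha(\ln n-\ln\ln n)$.

*Remark 1* Exact arithmetic is not needed. We may evaluate each $F_j$ to relative accuracy $\eta/10$, and round the weights up to multiples of $\eta/n$ before renormalizing them. This replaces $\eta$ in (4) by a constant multiple of $\eta$.

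*Remark 2* The logit form enters only through Proposition 1. That proposition holds for any attack model in which $y_j^l$ is nondecreasing in the frequencies of the other targets and $\ln y_j^l$ is $\gamma$-Lipschitz in $x_j$.

## 4 Lower bounds

In this section $n\ge24$ and there is a single resource, $m=1$. All the hard games are built from one kind of follower.

### 4.1 Followers that test an inequality

A *test* is a triple $(j,A,d)$, where $j\in[n]$, $\emptyset\ne A\subseteq[n]\setminus\{j\}$ and $|d|\le1/n$. Its *slack* is

$$s(x)=x_j-\min_{i\in A}x_i-d.$$

Fix a margin $\tau\in(0,1/n]$ and an integer $B\ge2$, and put $M=e^B$. We say that $x$ *passes* the test if $s(x)\ge\tau$ and *fails* it if $s(x)\le-\tau$.

The follower attached to the test has rationality $\lambda=\lceil(B+\ln n)/\tau\rceil$ and payoffs

$$R_j=\frac4n,\qquad R_i=\frac4n-d\ \ (i\in A),\qquad R_i=\frac1n\ \ (i\notin A\cup\{j\}),\qquad P_i=R_i-1\ \ (i\in[n]).$$

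Then $U_i=R_i-x_i$ and $s(x)=\max_{i\in A}U_i-U_j$. A *breach* is an attack on an unpatrolled target outside $A$.

Given a probability distribution over tests, let $\Phi(x)$ be the probability of a breach. Let $\nu^+(x)$ be the probability of the tests that $x$ does not pass, and $\nu^-(x)$ that of the tests it fails. Put $\beta=1-1/M-6/n$, so that $\beta\ge1/2$.

**Proposition 4** *If $x\in[0,1/n]^n$, then $\Phi(x)\le\nu^+(x)+1/M$. If $x\ge0$ and $\sum_ix_i\le1$, then $\Phi(x)\ge\beta\,\nu^-(x)$.*

*Proof* A target whose utility is at least $\tau$ below that of another target is attacked with probability at most $e^{-\lambda\tau}\le1/(nM)$.

Suppose that $x\in[0,1/n]^n$ passes a test. Then $U_j\ge3/n$, while the targets outside $A\cup\{j\}$ have utility at most $1/n$. So every target outside $A$ has utility at most $U_j\le\max_{i\in A}U_i-\tau$. This follower causes a breach with probability at most $1/M$.

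Suppose now that $\sum_ix_i\le1$ and $x$ fails a test. Every target in $A$ has utility at most $U_j-\tau$. Moreover, some target has frequency at most $1/n$ and hence nonnegative utility, while a target with $x_i>6/n$ has utility below $-1/n\le-\tau$. With probability at least $1-1/M$, the attack therefore falls on a target outside $A$ with $x_i\le6/n$. This follower causes a breach with probability at least $(1-1/M)(1-6/n)\ge\beta$. □

Unless stated otherwise, the defender's payoffs against this follower are $\bar R_i=\alpha$ for all $i$, $\bar P_i=-\alpha$ for $i\in A$, and $\bar P_i=-B\alpha$ for $i\notin A$. Then $\Gamma=\lambda+B+2$ and $M\Phi\le F\le M\Phi+e$. Under the respective hypotheses of Proposition 4 we obtain

$$F(x)\le M\nu^+(x)+4,\qquad F(x)\ge\beta M\nu^-(x). \tag{6}$$

All the payoffs lie in $[-1,1]$ when $\alpha\le1/B$.

### 4.2 Constraints given by an oracle

Suppose that the payoffs are known but $\mathcal X$ is accessed by queries of two kinds.

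- A *separation* query submits a point. It returns a violated constraint or confirms feasibility.
- An *optimization* query submits a linear objective. It returns an optimal point of $\mathcal X$.

An algorithm may be randomized and may compute without limit between queries. It must succeed with probability at least $1/2$ for every oracle that gives valid answers. When $H\ge0$, a sweep uses at most $nK$ separation queries, so Proposition 3 applies in this model.

We first reduce lower bounds to a covering question. Let $N=n-1$, let $Q\ge1$ be an integer, and write $|c|=\sum_jc_j$ for $c\in\{0,\dots,Q\}^N$.

**Proposition 5** *Let $q$ be a random vector in $\{0,\dots,Q\}^N$ with $|q|\le S$. Suppose that $\mathbb P(q\le c)\le\rho<1$ for every $c\in\{0,\dots,Q\}^N$ with $|c|\le C$, and put*

$$r_0=\frac{\beta C}{S+4NQ/M}.$$

*Then error at most $\alpha\ln r_0$ requires at least $(1/(2\rho)-1)/n$ queries. This holds on games with $H\ge0$, $p=NQ$, $\Gamma=O(n(4n)^Q(B+\ln n))$ and defender payoffs in $[-B\alpha,\alpha]$.*

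*Proof* We restrict the frequencies to the box $x\in[0,1/n]^n$, $x_n=0$, which implies the resource constraint. Put

$$v_j=\frac1n-x_j\ \ (j\in[N]),\qquad \theta_k=\frac{(4n)^{k-Q}}{n}\ \ (0\le k\le Q),\qquad\tau=\theta_0.$$

For each $j\in[N]$ and $0\le k<Q$ we include the test $(j,\{n\},1/n-2\theta_k)$, with probability $1/p$. Its slack on the box is $2\theta_k-v_j$.

To each $c$ with $|c|\le C$ we associate the row

$$\sum_{j=1}^N\frac{v_j}{\theta_{c_j}}\ge4n. \tag{7}$$

Written as an upper bound on $x$, this row has nonnegative coefficients. Let $\mathcal X_0$ be the part of the box that satisfies all these rows. Let $\mathcal X_q\supseteq\mathcal X_0$ be obtained by deleting the rows with $c\ge q$. Since $\rho<1$, the vector $(Q,\dots,Q)$ has no row, and hence $0\in\mathcal X_0$. The hard instance has feasible set $\mathcal X_q$.

First we exhibit a good point. Define $x^q$ by $v_j=\theta_{q_j}$. If $c\not\ge q$, then $q_j\ge c_j+1$ for some $j$, and the $j$-th term of (7) is at least $4n$. So $x^q\in\mathcal X_q$. This point passes every test $(j,k)$ with $k\ge q_j$, and (6) gives

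$$F(x^q)\le\frac Mp\left(S+\frac{4p}M\right).$$

Next we show that every good point reveals a deleted row. For $x$ in the box let $c_j(x)=\min\{k:v_j\le3\theta_k\}$. Then $x$ fails every test $(j,k)$ with $k<c_j(x)$, so $F(x)\ge\beta M|c(x)|/p$. If $x\in\mathcal X_q$ has error at most $\alpha\ln r_0$, it follows that $|c(x)|\le C$. But $x$ violates row $c(x)$, whose left side is at most $3N$. That row must have been deleted, so $c(x)\ge q$.

Finally we count queries. Fix valid answers for $\mathcal X_0$. Each answer is certified by at most $n$ rows (7), together with the box constraints. For a separation query we take the returned row, if there is one. For an optimization query we take the rows in the support of a basic optimal dual solution. If none of these rows is deleted, the answer is also valid for $\mathcal X_q$. We let the oracle of $\mathcal X_q$ give this same answer whenever it is valid.

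Fix the random bits of an algorithm that makes at most $T$ queries, and run it against $\mathcal X_0$. List the certifying vectors $c$ of all the answers. Add $c(x)$ for the output $x$, if $x$ is in the box and $|c(x)|\le C$. The list has at most $nT+1$ members and does not depend on $q$.

If no member dominates $q$, the algorithm receives the same answers on $\mathcal X_q$, returns the same point, and does not succeed. Its success probability is therefore at most $(nT+1)\rho$. Averaging over the random bits gives $(nT+1)\rho\ge1/2$. □

We now choose the law of $q$. Part 1 below hides a random subset, as in [8]. Part 2 uses the input distribution that achieves the capacity of the additive exponential noise channel [16]. We verify directly the one property of it that we need.

**Proposition 6** *The following hold for every $\alpha>0$, on games with $H\ge0$, $p=O(n)$ and $\Gamma$ polynomial in $n$.*

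1. *For every integer $1\le k\le n/8$, error $\alpha\ln(n/(8k))$ requires at least $(2^{k-1}-1)/n$ queries, with defender payoffs of size $O(\alpha\ln n)$.*
2. *For every $r>1$ and $\delta>0$ there is a constant $B$ such that, for all large $n$, error $\alpha\ln r$ requires at least*
$$\left(\frac r{r-1}\right)^ne^{-\delta n}$$
*queries, with defender payoffs in $[-B\alpha,\alpha]$. The degree of the bound on $\Gamma$ depends on $r$ and $\delta$.*

*Proof* For part 1 take $Q=1$, $B=\lceil\ln4n\rceil$, $S=k$ and $C=N/2$. Let $q$ be the indicator vector of a uniformly random $k$-subset of $[N]$. If $|c|\le C$, then $\mathbb P(q\le c)\le2^{-k}$. Also

$$r_0\ge\frac{(1-7/n)(n-1)}{2(k+1)}\ge\frac n{8k}.$$

Proposition 5 gives the result.

For part 2, let $\xi$ equal $0$ with probability $1-1/r$ and have density $r^{-2}e^{-t/r}$ on $t>0$. Its mean is $1$. Put $\mu=1/(r(r-1))$, so that $r\mu-1/r=\mu$. For every $z\ge0$,

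$$\mathbb E\left[e^{r\mu\xi}\,\mathbf 1_{\{\xi\le z\}}\right]=1-\frac1r+\frac{e^{\mu z}-1}{r^2\mu}=\left(1-\frac1r\right)e^{\mu z}. \tag{8}$$

Fix a small $\kappa\in(0,1/4]$. Choose the integer $Q$, depending only on $r$ and $\kappa$, so that

$$\mathbb P(\xi\le\kappa Q)\ge e^{-\kappa},\qquad 1-\kappa<\mathbb E[\xi\mid\xi\le\kappa Q]<1.$$

Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$. Let $\mathcal E$ be the event that all $\xi_j\le\kappa Q$ and $(1-\kappa)N\le\sum_j\xi_j\le N$. By the law of large numbers for the conditioned variables, $\mathbb P(\mathcal E)\ge e^{-\kappa N}/2$ for large $N$. Let $q$ have the law of $(\lceil\xi_j/\kappa\rceil)_{j\in[N]}$ conditioned on $\mathcal E$.

We take $S=(1+\kappa)N/\kappa$ and $C=(1+4\kappa)rN/\kappa$, and we choose $B$ with $M\ge\max\{4Q,2/\kappa\}$. Then $|q|\le S$. For large $n$ we have $\beta\ge1-\kappa$, and so

$$r_0\ge\frac{(1-\kappa)(1+4\kappa)}{1+2\kappa}\,r\ge r.$$

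Let $|c|\le C$. The inequality $q\le c$ implies $\xi_j\le\kappa c_j$ for all $j$. By (8) and independence,

$$\begin{aligned}
\mathbb P\Big(\xi_j\le\kappa c_j\ \forall j,\ \sum_j\xi_j\ge(1-\kappa)N\Big)
&\le e^{-r\mu(1-\kappa)N}\prod_{j=1}^N\left(1-\frac1r\right)e^{\mu\kappa c_j}\\
&\le\left(1-\frac1r\right)^Ne^{5\kappa N/(r-1)}.
\end{aligned}$$

After dividing by $\mathbb P(\mathcal E)$, we may take

$$\rho=2\left(1-\frac1r\right)^N\exp\left(\kappa N\Big(1+\frac5{r-1}\Big)\right).$$

For $\kappa$ small enough in terms of $r$ and $\delta$, and for large $n$, we have $\rho<1$ and Proposition 5 gives the stated bound. □

With $r=e^{\varepsilon/\alpha}$, the base $r/(r-1)$ in part 2 is exactly the base of (1). Part 1 with $k=\lceil(a+2)\log_2n\rceil$ shows that $n^a$ queries cannot guarantee an error below $\alpha(\ln n-\ln\ln n-O_a(1))$. This matches (5) up to $O(\alpha)$.

### 4.3 Explicit constraints

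We use two published hardness results.

- Given a circuit of AND and OR gates with $s$ nodes, consider the least number of true inputs in a satisfying assignment. For every fixed $\delta>0$, approximating this minimum within a factor $2^{(\log_2s)^{1-\delta}}$ is NP-hard [7].
- For every fixed $\delta>0$, approximating the maximum acyclic subgraph of a weighted digraph within a factor $14/15+\delta$ is NP-hard [1].

The first reduction below encodes a circuit as an ordering problem, as in AND/OR scheduling [9].

**Proposition 7** *Each of the following tasks is NP-hard, on games in which $p$ and the rationality parameters are polynomial in $n$.*

1. *Reaching error $\alpha(\ln n)^{1-\delta}$, for fixed $\delta\in(0,1)$, when the only constraint is $\sum_ix_i\le1$ and the defender payoffs have size $O(\alpha\ln n)$.*
2. *Minimizing the expected loss within $1/40$, when the only constraint is $\sum_ix_i\le1$ and all payoffs lie in $[-1,1]$.*
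3. *Reaching error $\alpha n^k$, for fixed integer $k\ge1$, when rows of $H$ may have two negative entries and the defender payoffs have size $O(\alpha n^k)$.*

*Proof* In parts 1 and 2 we take $\tau=1/(2n^2)$ and write $[j\succ A]$ for the test $(j,A,\tau)$. A point fails this test exactly when $x_j\le\min_{i\in A}x_i$. Any ordering of the targets defines a feasible point of $[0,1/n]^n$, in which the target in position $t$ has frequency $t/n^2$. That point passes $[j\succ A]$ whenever some member of $A$ precedes $j$.

*Part 1.* Identify the nodes of a circuit with the targets $1,\dots,n-1$. Let $o$ be its output and let $\mathrm{opt}\ge1$ be the least number of true inputs that satisfy it. We include the following tests:

- $[j\succ A]$ for each OR gate $j$ with set of children $A$, with weight $n$;
- $[j\succ\{i\}]$ for each AND gate $j$ and each child $i$, with weight $n$;
- $[n\succ\{o\}]$, with weight $n$;
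- $[i\succ\{n\}]$ for each input $i$, with weight $1$.

The probabilities are the weights divided by their sum $W\le n^3$. Set $B=\lceil\ln4W\rceil$.

Take an optimal assignment. List the true nodes in topological order, then target $n$, then the false nodes in topological order. Every OR gate follows one of its children, every AND gate follows all of them, and $n$ follows $o$. The corresponding point passes all the tests except those of the true inputs. By (6),

$$\min F\le M\,\mathrm{opt}/W+4\le2M\,\mathrm{opt}/W.$$

Conversely, let $x$ be feasible and let $\omega$ be the total weight of the tests it fails. By (6), $F(x)\ge M\omega/(2W)$. We construct a satisfying assignment with at most $\omega$ true inputs.

If $\omega\ge n$, set all the inputs true. Otherwise $x$ fails no test of weight $n$. Set input $i$ true when $x_i\le x_n$; there are exactly $\omega$ such inputs. An OR gate has a child of strictly smaller frequency, and all children of an AND gate have strictly smaller frequency. By induction, every node $j$ with $x_j\le x_n$ evaluates to true. Since $x_o<x_n$, the circuit is satisfied.

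A point with error $\alpha\ln r$ thus yields an assignment with at most $4r\cdot\mathrm{opt}$ true inputs. For $\ln r=(\ln n)^{1-\delta}$ and large $n$, we have $4r\le2^{(\log_2(n-1))^{1-\delta/2}}$. Part 1 follows from [7].

*Part 2.* Given a digraph on $[n]$, include the test $[j\succ\{i\}]$ for each arc $(i,j)$, with probability proportional to its weight. Set $B=\lceil\ln n\rceil$. Here the defender's payoffs are $\bar R_i=1/n$ for all $i$, $\bar P_i=-1/n$ on $A$, and $\bar P_i=-1$ outside $A$. The expected loss is then within $1/n$ of $\Phi$.

Let $f^*\ge1/2$ be the largest fraction of the weight in an acyclic subgraph. A topological ordering of that subgraph gives expected loss at most $1-f^*+2/n$, by Proposition 4.

For any feasible $x$, the arcs with $x_i<x_j$ form an acyclic subgraph. If it has a fraction $f$ of the weight, Proposition 4 shows that the expected loss is at least $1-f-8/n$. An error of $1/40$ therefore gives

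$$f\ge f^*-\frac1{40}-\frac{10}n\ge\left(\frac{19}{20}-\frac{20}n\right)f^*.$$

Since $19/20>14/15$, part 2 follows from [1].

*Part 3.* Given a 3-SAT formula with $p\le n^3$ distinct clauses, identify its literals with the targets $1,\dots,n-1$. Besides the resource constraint, impose $x_n\le0$ and $x_i+x_{\bar\imath}\ge1/n$ for each complementary pair $i,\bar\imath$. For each clause with set of literals $A$, include the test $(n,A,-1/(4n))$ with probability $1/p$. Take $\tau=1/(8n)$ and $B=2n^k$.

If the formula is satisfiable, give the true literals frequency $0$ and the false ones frequency $1/n$. This point is feasible and passes every test, so $\min F\le4$.

Suppose that the formula is unsatisfiable and $x$ is feasible. The literals with $x_i<3/(8n)$ contain no complementary pair, so some clause contains none of them. The point $x$ fails the test of that clause, and $F(x)\ge M/(2p)$.

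The optimal entropic risks in the two cases differ by at least $\alpha(2n^k-\ln8p)>\alpha n^k$. □

## 5 Conclusions

In security games with many QR attackers, the risk parameter $\alpha$ controls the accuracy that can be reached efficiently. Under (A), one greedy sweep is within essentially $\alpha\ln n$ of the optimal entropic risk, and random weights reach error $\varepsilon$ at the cost given by (1). The corresponding risk neutral problem is NP-hard to approximate within a constant. When constraints are generated by an oracle, the leading term $\alpha\ln n$ and the base of (1) are both optimal.

For explicit constraints we have not closed the gap between $\alpha(\ln n)^{1-\delta}$ and $\alpha\ln n$. The reduction in Proposition 7 loses only a factor of 4, so any stronger bound for the circuit problem carries over. Our running times are polynomial in the rationality parameters themselves, and we do not know whether this dependence can be made logarithmic. Finally, the results are worst case guarantees. We have not tested the sweep numerically, either alone or as a source of incumbents for the methods of [5].
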